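# How Often Must a Sample Be Read? Optimal Rates for Hybrid SGD with Bounded Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid stochastic gradient descent (HSGD) under without-replacement sampling evaluates each component of a finite sum at most once. With-replacement sampling imposes no limit. We ask what accuracy is possible when each of the $n$ components may be evaluated at most $r$ times in the whole run. For smooth non-convex components with bounded gradient deviation, we determine the answer for every fixed $r$, up to a logarithmic factor. The optimal expected squared gradient norm is $n^{-\beta_r}$, where
$$\beta_1=\tfrac25,\quad \beta_2=\tfrac7{13},\quad \beta_3=\tfrac{35}{59},\quad \beta_4=\tfrac{53}{85},\ \dots,$$
and $\frac23-\beta_r$ decays like $\big(\frac{1+\sqrt{17}}8\big)^r$. The rate is attained by a variant of HSGD that stratifies the data by read count. The lower bound holds for all randomized algorithms. Its first case shows that the variance lemma behind the published $n^{-1/2}$ single-pass rate of HSGD is false in general.

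## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
with smooth, possibly non-convex components. HSGD [2] approximates $\nabla f$ on mini-batches of prescribed sizes. Zhou, Yuan and Feng [1] analyze it under without-replacement sampling (WoRS) within a single pass, so that a component is never used again once it has been read.

**Motivation.** This setting limits the number of reads *per component*, whereas oracle complexity counts their total. The distinction raises two questions.

First, is the limit harmless? A component that has been used up still belongs to the objective, but its gradient at later iterates is out of reach. The analysis in [1] asserts that this costs only a constant factor. Its proof, however, treats the iterate as independent of the samples already removed.

Second, what does each further read buy? A second read can reduce variance through a gradient difference, or it can keep an old sample available for later. It is not clear how to divide the budget between these uses.

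**Summary of contributions.** We answer both questions for every fixed budget $r$.

- Theorem 1 gives an algorithm with rate $n^{-\beta_r}$. Two reads already beat with-replacement SGD.
- Theorem 2 gives the lower bound $(n\log n)^{-\beta_r}$ for arbitrary randomized algorithms.
- Corollary 2 refutes Lemma 1 of [1]. The $\mathcal O(\epsilon^{-2})$ non-convex complexity claimed there is attainable when $n\gtrsim\epsilon^{-5/2}$, and this threshold is sharp up to a logarithm.

Table 1: Rates for $\mathbb E\|\nabla f\|^2$ with $\mathcal O(n)$ gradient evaluations. $\tilde\Theta$ hides a logarithmic factor.

| Method | Reads per component | Rate |
|---|---|---|
| SGD [3] | unrestricted | $\mathcal O(n^{-1/2})$ |
| SPIDER [4] | unrestricted | $\mathcal O(n^{-2/3})$ |
| Optimal (this work) | $1$ | $\tilde\Theta(n^{-2/5})$ |
| Optimal (this work) | $2$ | $\tilde\Theta(n^{-7/13})$ |
| Optimal (this work) | $r$ | $\tilde\Theta(n^{-\beta_r})$ |

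**Related work.** Single-pass WoRS guarantees under convexity assumptions appear in [6, 7, 8]. The closest negative result is due to Koren *et al.* [9]. By encoding the used samples in the iterate, they show that one epoch of WoRS SGD is polynomially slower than with-replacement SGD on non-smooth convex losses. Our lower bound shares this idea, which also has a precedent in adaptive data analysis [15]. Here the losses are smooth, and the encoding must be forced on every algorithm.

Arjevani *et al.* [10] bound the total number of stochastic oracle calls needed for stationarity. Peng *et al.* [11] do so for individually smooth finite sums, and Chen *et al.* [12] study total evaluations with sample reuse for second-order stationarity. These results concern total cost, not a cap per component.

We borrow recursive gradient differences and normalized steps from [4, 5]. Stratified sampling was applied to SGD, with different strata, in [16]. Chain constructions, random rotations and the clipping of large queries follow [13, 14].

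## 2 Preliminaries

Fix $\ell,G,\Delta>0$ and an integer $r\ge1$. The letter $C$ denotes constants that depend only on these four numbers.

**Assumption 1.** Each $\nabla f_i$ is $\ell$-Lipschitz, $\|\nabla f_i(x)-\nabla f(x)\|\le G$ for all $i$ and $x$, and $f(0)-\inf f\le\Delta$.

**Definition 1.** A *read* of component $i$ at $x$ returns $(f_i(x),\nabla f_i(x))$. A *read-$r$ algorithm* chooses indices and points adaptively, possibly at random, reads each component at most $r$ times, and outputs an arbitrary point $x^a$.

A gradient difference therefore costs two reads. Define
$$h_0=3,\qquad h_1=2,\qquad h_{k+2}=\frac{h_k+h_{k+1}}4,\qquad \beta_r=\frac{6-2h_r}{9-2h_r}.$$
By induction $h_{k+1}/h_k\in[\frac12,\frac34]$, so the sequence decreases. Its dominant characteristic root is $(1+\sqrt{17})/8$.

Both bounds use the same parameters. Given $n_0>1$, put $\varrho=n_0^{-1/(9-2h_r)}$ and
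$$\delta=\varrho^{3-h_r},\qquad F_j=\varrho^{h_{r-j}-h_r}\ \ (0\le j\le r),\qquad \lambda_j=\varrho^{2h_{r-j}-h_{r-j-1}}\ \ (0\le j<r).$$
Set $\lambda_r=1$ and $\Lambda_j=\lambda_jF_j/\delta$. Then $\delta^2=n_0^{-\beta_r}$ and $1=F_0>\dots>F_r=\delta$. Substitution gives
$$n_0F_{j+1}=\frac{F_j^2}{\lambda_j\delta^3}\ \ (j<r),\qquad F_{j+2}=\lambda_j^2F_{j+1}\ \ (j\le r-2),\qquad \Lambda_{r-1}=1.\tag{2}$$
The last two identities imply $\delta/F_j\le\lambda_j\le1$, so $\Lambda_j\ge1$ for all $j$.

## 3 Analysis of Stratified HSGD

Take $n_0=n\ge2$. Let $a_j$, $b_j$ and $Q$ be the least powers of two that are at least $1/F_j$, $\lambda_j/\delta$ and $1/\delta$, respectively. Then $a_j\mid b_j\mid Q$ and $a_{r-1}=b_{r-1}$.

> **Algorithm 1: Stratified HSGD**
>
> Start at $x^0=0$. For $k=0,\dots,Q^2-1$:
>
> 1. If $Q\mid k$, reset each pool $\mathcal P_j$, $0\le j<r$, to the set of components read exactly $j$ times so far.
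> 2. For each $j<r$:
>    - If $b_j\mid k$, draw a batch $S$ of size $\lceil F_j^2/\delta^2\rceil$ from $\mathcal P_j$ by WoRS, and set $g_j\leftarrow\frac{|\mathcal P_j|}{n|S|}\sum_{i\in S}\nabla f_i(x^k)$.
>    - Otherwise, if $a_j\mid k$, draw a batch of size $\lceil\Lambda_j\rceil$ in the same way, and set $g_j\leftarrow g_j+\frac{|\mathcal P_j|}{n|S|}\sum_{i\in S}\big[\nabla f_i(x^k)-\nabla f_i(x^{k-a_j})\big]$.
>    - Remove any drawn batch from $\mathcal P_j$.
> 3. Set $g^k=\sum_jg_j$ and $x^{k+1}=x^k-\delta g^k/\|g^k\|$.
>
> **Output:** $x^a$, drawn uniformly from the half of the iterates with smallest $\|g^k\|$.

A pool smaller than the requested batch is used whole, and $0/0=0$.

### 3.1 A key lemma

**Lemma 1.** *Algorithm 1 is a read-$r$ algorithm and makes at most $CnF_1$ reads in total. Under Assumption 1, $\mathbb E\|g^k-\nabla f(x^k)\|^2\le C\delta^2$ for every $k$.*

The proof is in Appendix A. Stratum $j$ holds at most a $CF_j$ fraction of the data. Refreshing its estimate sends samples to stratum $j+1$, and updating it by differences sends samples to stratum $j+2$. The refresh distance $\lambda_j$ trades one flow against the other, which is the source of the recurrence for $h_k$. The exhausted stratum has mass $\mathcal O(\delta)$ and can be ignored.

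### 3.2 Non-convex functions

**Theorem 1.** *Under Assumption 1, in every dimension, Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(x^a)\|^2\le Cn^{-\beta_r}.$$

**Corollary 1.** *For $0<\epsilon<1$, a read-$r$ algorithm achieves $\mathbb E\|\nabla f(x^a)\|^2\le\epsilon$ whenever $n\ge C\epsilon^{-1/\beta_r}$. For $r=1$ it needs $\mathcal O(\epsilon^{-2})$ reads in total.*

Both are proved in Appendix B. For one, two and three reads, the sufficient data sizes are of order $\epsilon^{-5/2}$, $\epsilon^{-13/7}$ and $\epsilon^{-59/35}$.

## 4 Lower Bound for All Algorithms

**Theorem 2.** *For every sufficiently large $n$ there is a dimension $d$ with the following property. For every read-$r$ algorithm, some instance on $\mathbb R^d$ satisfying Assumption 1 has*
$$\Pr\big[\|\nabla f(x^a)\|^2\ge C^{-1}(n\log n)^{-\beta_r}\big]\ge\tfrac12 .$$

The proof is in Appendix C. To see the idea, suppose the instance knew $F_jn$ components that had been read at least $j$ times. It could place a chain of steps of length $\lambda_j$ in those components alone. Passing the chain would require reading about $F_{j+1}n$ of them once more, or about $F_{j+2}n$ of them twice more. Repeating this would place the gradient in components that can no longer be read.

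The instance is fixed before the algorithm samples, so it must recover these sets from the query point. We attach a tiny tag, listing used components, to each direction of progress. A sequence of cone projections amplifies the tag without ever revealing an untagged direction.

**Corollary 2.** *Consider single-pass HSGD with batch sizes $s_k$. The bound $\mathbb E\|g^k-\nabla f(x^k)\|^2\le24G^2/s_k$ of [1, Lemma 1] fails on some instances satisfying Assumption 1. The same holds with any constant in place of $24$.*

The corollary concerns general smooth components. It does not decide the rates that [1] states for convex problems.

## 5 Conclusion

We determined the optimal exponent for non-convex finite sums under every fixed limit on reads per component. Three questions remain. The first is whether the logarithmic gap can be closed. The second is what happens when $r$ grows with $n$, since our constants depend on $r$. The third is whether the lower bound holds in polynomial dimension, since our instance has dimension exponential in $n$.

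## A Proof of Lemma 1

**Counting reads.** Call the $Q$ iterations between resets an *era*. A component is drawn at most once per era. Differences are taken only for $j\le r-2$, because $a_{r-1}=b_{r-1}$. Hence no component is read more than $r$ times.

By (2), the requested refresh batches and difference batches of stratum $j$ have total sizes
$$\frac{Q^2}{b_j}\Big\lceil\frac{F_j^2}{\delta^2}\Big\rceil\le CnF_{j+1}\qquad\text{and at most}\qquad \frac{Q^2}{a_j}\lceil\Lambda_j\rceil\le CnF_{j+2}.$$
This bounds the total number of reads. It also shows that the set $\mathcal U_j$ of components with exactly $j$ reads at the start of an era has size at most $CnF_j$. All eras request the same batch sizes, so each era draws at most $C\delta n$ components.

**Error within an era.** Condition on the history at the start $\bar x$ of an era. Its iterates stay within distance $Q\delta\le2$ of $\bar x$. All component gradients there have norm at most $B=G+2\ell+\|\nabla f(\bar x)\|$.

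Write $\nabla f=\sum_{j\le r}\mu_j$, where $\mu_j=\frac1n\sum_{i\in\mathcal U_j}\nabla f_i$. Then $\|\mu_r\|\le C\delta B$. For $j<r$, the error $g_j-\mu_j(x^k)$ has three parts.

1. *Staleness.* Since the last update, $\mu_j$ has changed by at most $CF_j\ell a_j\delta\le C\delta$.
2. *Bias.* Each update is conditionally unbiased for the corresponding sum over the current pool, and $|\mathcal U_j\setminus\mathcal P_j|\le C\delta n$. The last refresh therefore has bias at most $C\delta B$. The subsequent differences have total bias at most $C\delta\cdot\ell b_j\delta\le C\delta$.
3. *Sampling error.* These errors are martingale differences, and they vanish when a whole pool is used. The refresh has variance at most $CF_j^2B^2/(F_j^2/\delta^2)$. Each of the at most $b_j/a_j\le2\Lambda_j$ differences has variance at most $CF_j^2(\ell a_j\delta)^2/\Lambda_j$.

With $e_k=\|g^k-\nabla f(x^k)\|$, we obtain
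$$\mathbb Ee_k^2\le C\delta^2\big(1+\mathbb E\|\nabla f(\bar x)\|^2\big).\tag{3}$$

**Removing the gradient term.** Smoothness gives
$$f(x^{k+1})\le f(x^k)-\delta\|g^k\|+\delta e_k+\ell\delta^2/2.\tag{4}$$
Let $X=\max_k(\mathbb Ee_k^2)^{1/2}/\delta$, which is finite. Summing (4) and using $\|\nabla f\|^2\le2\ell(f-\inf f)$ yields $\mathbb E\|\nabla f(\bar x)\|^2\le C(1+X)$. By (3), $X^2\le C(1+X)$, so $X\le C$. ∎

## B Proofs of Results in Section 3

Let $\bar e$ be the average of the $e_k$. By (4), the average of the $\|g^k\|$ is at most $C\delta+\bar e$. Every member of the smaller half is at most twice the average. Hence
$$\|\nabla f(x^a)\|\le C\delta+2\bar e+e_a .$$
Both $\mathbb E\bar e^2$ and $\frac12\mathbb Ee_a^2$ are at most $\max_k\mathbb Ee_k^2$. Lemma 1 now proves Theorem 1.

The arguments above also apply with any $n_0\in[2,n]$. They then give error $Cn_0^{-\beta_r}$ with $Cn_0F_1$ reads. Choosing $n_0=C\epsilon^{-1/\beta_r}$ proves Corollary 1, since $n_0F_1=\delta^{-4}$ when $r=1$. ∎

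## C Proofs of Results in Section 4

### C.1 The hard instance

Let $\alpha$ be a small absolute constant, fixed in Section C.2, and put
$$c=\frac\alpha{20},\qquad \varepsilon_0=\frac c{20},\qquad \kappa=\frac c{480},\qquad c_1=\Big(\frac c{200}\Big)^2 .$$
Use the parameters of Section 2 with $n_0=(4r/c_1)\,n\log n$. We take $n$ large, so that in particular $\delta\ge n^{-1/3}$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$.

**Nodes.** Form a rooted tree whose root has level $0$. A node of level $j$ has one child at each of the levels $j+1$ and $j+2$ that does not exceed $r$. There are at most $2^{r+1}$ nodes. Within a node of level $j$ we write $F,\lambda,\Lambda$ for $F_j,\lambda_j,\Lambda_j$, and set $T=\lceil1/(\delta\lambda\log n)\rceil$.

**Blocks.** The variable $x$ consists of blocks $x_b\in\mathbb R^{d_0}$, each with a radius $R_b$. Every node has:

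- a *work block* of radius $\lambda$;
- for each *stage* $t\in[T]$, *registers* $(t,1),\dots,(t,L+1)$, where $L=\Theta(\log n)$ is specified below.

The register radii are $R_{t,l}=\lambda$ for $t<T$ and $R_{T,l}=\min(1,2^l\lambda)$. We also put $R_{t,0}=\lambda$.

A *tag* is a set $A\subseteq[n]\times\{1,2\}$, and we write $A^q=\{i:(i,q)\in A\}$. Let $E$ be the Euclidean space with orthonormal basis consisting of $v$ and one vector $e_A$ per tag.

Each block has a *special subspace*. In a register it is a copy of $E$. In the work block it has orthonormal basis $u_i,\ u_{i,t},\ v_t,\ e_{t,A}$, over all $i,t,A$. We identify $\operatorname{span}(v_t,(e_{t,A})_A)$ with a $t$-th copy of $E$.

**Clipping.** Let $s\mapsto s\gamma(s)$ be smooth, concave and non-decreasing, equal to $s$ on $[0,10]$, and eventually constant at a value at most $20$. Clipping at radius $R$ is the map $x\mapsto\gamma(\|x\|/R)x$. It is $1$-Lipschitz, its second derivative is $\mathcal O(1/R)$, and its Jacobian is $\gamma I$ plus a multiple of $xx^\top$.

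Let $z$ and $\tilde z$ be the work block clipped at radii $\lambda$ and $1$. Write $z_i=\langle z,u_i\rangle$ and $z_{i,t}=\langle z,u_{i,t}\rangle$. Let $y_{t,0}\in E$ be the component of $z$ in the $t$-th copy of $E$. For $l\ge1$, let $y_{t,l}\in E$ be the special part of register $(t,l)$ after clipping at radius $R_{t,l}$.

**Memories and switches.** The *memory* $m_t$ is the vector with coordinates
$$m_{t,A}=\big[\langle y_{t,L+1},e_A\rangle/R_{t,L+1}-2^{-n}/100\big]_+ ,$$
and $m_0=0$. There are $4^n$ tags, so the subtracted vector has norm $0.01$. Define
$$d_t=\omega(\|m_t\|^2),\qquad p_t=d_t\,\omega\Big(\sum_{s<t}d_s\Big).$$
Then $\sum_tp_t\le\frac32$. If $p_t>0$ and $t>1$, then $\|m_{t-1}\|^2>\frac14$.

**Weights.** At the root, $w_i=1$. Consider any other node, whose level exceeds its parent's by $q\in\{1,2\}$. Let $B(A)$ consist of the first $\lceil Fn\rceil$ elements of $A^q$ if there are that many, and be empty otherwise. With $m$ the parent's last memory, put
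$$w_i=\sum_{A:\,i\in B(A)}m_A^2 .$$
Let $\bar w=\sum_iw_i/(Fn)$. Thus $\bar w=1$ at the root. Elsewhere, $\bar w$ is $\sum_{B(A)\ne\emptyset}m_A^2$ multiplied by a fixed number in $[1,2]$.

**Creating tags.** Put $\zeta_i=(\sum_sz_{i,s}^2)^{1/2}$ and $\nu_t=\sum_iz_{i,t}/\Lambda$. Stage $t$ has the statistics
$$s_0=[\nu_t-c\lambda/4]_+^2,\qquad s_{(i,1)}=\zeta_i^2+\sum_{A\ni(i,1)}m_{t-1,A}^2,\qquad s_{(i,2)}=[\zeta_i^2-\lambda^2z_i^2]_+^2+\sum_{A\ni(i,2)}m_{t-1,A}^2 .$$
Let $\eta=n^{-2r-11}$. For $\theta\in[n^{2r+2}]$, define $I_\theta(s)=1-\omega(s/\eta-\theta)$ and
$$\chi_t^\theta=I_\theta(s_0)\sum_A\ \prod_{a\in A}I_\theta(s_a)\prod_{a\notin A}\big(1-I_\theta(s_a)\big)\,e_A .$$
Say that $\theta$ *collides* at $x$ if some statistic satisfies $s/\eta-\theta\in[\frac14,\frac12]$. Without a collision, $\chi_t^\theta$ is locally constant and equals $0$ or a single $e_A$. In that case
$$I_\theta(s)=1\ \Rightarrow\ s\ge\eta,\qquad I_\theta(s)=0\ \Rightarrow\ s\le n^{-8}.\tag{5}$$

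The vector $\chi_t^\theta$ is multilinear in $2n+1$ numbers from $[0,1]$. Its first and second partial derivatives in these numbers have $\ell_1$ norm at most $4$. So its derivative in $x$, and the Lipschitz constant of that derivative, are polynomial in $n$ and independent of $d_0$. Choose $\sigma_0=n^P$, with $P=P(r)\ge1$ large enough that the value and both derivative bounds of $(n/\sigma_0)\chi_t^\theta$ are at most $n^{-2}$.

**Amplifying tags.** Let $L=\lceil\kappa^{-1}(P+2)\log n\rceil$. Put $\sigma_l=\sigma_0(1-\kappa)^l$ for $l\le L$, and $\sigma_{L+1}=0$. Then $\sigma_L\le n^{-2}$ and $R_{T,L+1}=1$. Define
$$\phi_{l,A}=\sigma_lv+e_A .$$
Let $\mathcal C_l$ be the convex cone generated by these vectors, and let $\Pi_l$ be the projection onto it. Let $D_l:E\to E$ multiply the $v$-coordinate by $\sigma_{l+1}/\sigma_l$ and fix the others. Thus $D_l\phi_{l,A}=\phi_{l+1,A}$.

For $0\le l\le L$ and $R=R_{t,l}$, put
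$$\Gamma_{t,l}(y)=\max_{g\in\mathcal C_l,\ \|g\|\le1}\Big\{\langle y-cRv,g\rangle-\frac{cR}2\|g\|^2\Big\},\qquad \nabla\Gamma_{t,l}(y)=\frac{\Pi_l(y-cRv)}{\max(cR,\|\Pi_l(y-cRv)\|)} .$$
The gradient is $1/(cR)$-Lipschitz, lies in $\mathcal C_l$, and has norm at most one. Also $0\le\Gamma_{t,l}(y)\le\|y\|$, and
$$\langle y,g\rangle\ge2cR\ \text{ for some unit }g\in\mathcal C_l\quad\Longrightarrow\quad\|\nabla\Gamma_{t,l}(y)\|=1.\tag{6}$$

**The components.** Given thresholds $\theta_1,\dots,\theta_n$, define
$$f_i(x)=\sum_b\frac{\delta\|x_b\|^2}{2R_b}-\sum_{\text{nodes}}\Big[\delta\sum_{t=1}^T\sum_{l=1}^L\Gamma_{t,l}(y_{t,l}+D_ly_{t,l+1})+\alpha\sum_{t=1}^Tp_tJ_{i,t}+w_i\langle\tilde z,u_i\rangle\Big],\tag{7}$$
where
$$J_{i,t}=\delta\,\Gamma_{t,0}\Big(y_{t,0}+D_0y_{t,1}+\frac n{\sigma_0}\chi_t^{\theta_i}\Big)+\lambda w_i\Big\langle z,\ u_{i,t}+\frac{v_t}\Lambda\Big\rangle .$$
We call the terms $\Gamma_{t,l}$ with $l\ge1$ *links*, and the terms $\Gamma_{t,0}$ *gates*.

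Finally, draw the $\theta_i$ independently and uniformly, and apply an independent Haar orthogonal map to each block. All calculations below use the unrotated coordinates.

### C.2 Regularity

**Lemma 2.** *The instance satisfies Assumption 1 with parameters that depend only on $r$. After averaging over $i$, the last two terms of a node in (7) have gradient norm at most $(C_0\alpha+o(1))\delta$, where $C_0$ is absolute and does not depend on $\alpha$.*

*Proof.* Since $R_b\ge\delta$, the quadratic is $1$-smooth and each link, multiplied by $\delta$, is $\mathcal O(1)$-smooth. Every block occurs in at most two links, so their sum is $\mathcal O(1)$-smooth.

The functions $d_t$ are non-negative, $\mathcal O(\lambda^{-2})$-smooth, and depend on separate blocks. In particular $\|\nabla d_t\|^2=\mathcal O(d_t/\lambda^2)$. Near a given point, only indices with $\sum_{s<t}d_s\le\frac12$ contribute to $(p_t)_t$, and their $d_t$ sum to at most $\frac32$. Cauchy–Schwarz and the product rule give, along any unit direction $h$,
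$$\sum_t|\partial_hp_t|=\mathcal O(\lambda^{-1}),\qquad \sum_t|\partial_h^2p_t|=\mathcal O(\lambda^{-2}).$$
Second derivatives are taken almost everywhere on the line.

The parent's last register has radius one. Hence $w_i$, $\bar w$ and $w_i\langle\tilde z,u_i\rangle$ have bounded values, gradients and smoothness constants. For $J_{i,t}$ these three quantities are $\mathcal O(\lambda^2)$, $\mathcal O(\lambda)$ and $\mathcal O(1)$. So the terms of (7) that depend on $i$ have bounded values, gradients and smoothness constants. This proves the smoothness and deviation bounds.

We have $f(0)=0$, and the links of a node contribute at most $60\delta L(T\lambda+1)=\mathcal O(1)$ in absolute value. This bounds $f(0)-\inf f$.

For the last claim, the average of $J_{i,t}$ over $i$ is the averaged gate term plus
$$\delta\bar w\langle z,v_t\rangle+\frac\lambda n\sum_iw_iz_{i,t}.$$
By Cauchy–Schwarz, the final sum has value $\mathcal O(\lambda^2/\sqrt n)$ and gradient $\mathcal O(\lambda/\sqrt n)$. Since $n^{-1/2}=o(\delta)$, the average of $J_{i,t}$ has value $\mathcal O(\delta\lambda)$ and gradient $\mathcal O(\delta)$. These two bounds use only $\Gamma_{t,0}(y)\le\|y\|$ and $\|\nabla\Gamma_{t,0}\|\le1$, so their constants are absolute. The averaged term $\frac1n\sum_iw_i\langle\tilde z,u_i\rangle$ has gradient $\mathcal O(n^{-1/2})$. The product rule completes the proof. ∎

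Fix $\alpha\le1/200$ with $3C_0\alpha\le1/200$.

### C.3 What the algorithm can learn

By the chain rule, block $b$ of $\nabla f_i(x)$ is a multiple of $x_b$ plus a vector in the special subspace. Call this vector the *special response*.

**Lemma 3.** *For any $\xi>0$ and sufficiently large $d_0$, the following hold together with probability at least $\frac12$.*

*(a) At every query and at the output, the special part of each clipped block is within distance $\xi$ of the span of the earlier special responses in that block.*

*(b) No read of a component $i$ occurs at a point where $\theta_i$ collides.*

*Proof.* (a) Fix the thresholds and the algorithm's coins. After each query, reveal its unrotated coordinates and the rotated special responses. These data determine the oracle's answer.

Each revelation is the value of an orthogonal map, or of its inverse, at a vector determined by the history. Conditionally, the maps therefore remain independent and uniform subject to the revealed values. So the next query block lies in $\mathcal L+\mathbb R\psi$, where $\mathcal L$ is spanned by the earlier queries and special responses in that block, and $\psi$ is a uniform unit vector in $\mathcal L^\perp$.

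The successive vectors $\psi$ in a block are orthonormal. Let $\mathsf P$ project onto the special subspace. Its rank does not depend on $d_0$, and
$$\mathbb E\|\mathsf P\psi\|^2\le\frac{\operatorname{rank}\mathsf P}{d_0-2rn}.$$
Fix $\xi'\le\frac12$. For large $d_0$, with probability at least $\frac34$, in every block each vector $w$ in the span of the $\psi$'s satisfies $\|\mathsf Pw\|\le\xi'\|w\|$.

A query block has the form $x_b=g+w$, with $g$ in the span of the earlier special responses and $w$ as above. Since $(I-\mathsf P)w=(I-\mathsf P)x_b$, we get $\|\mathsf Px_b-g\|\le2\xi'\|x_b\|$. Clipping rescales $x_b$ to norm at most $20$, so $\xi'\le\xi/40$ suffices.

(b) There are at most $n^2$ statistics in total. Fix all randomness except $\theta_i$. At a read of $i$, at most $n^2$ values of $\theta_i$ collide. The other values produce at most $n^2+1$ different answers, and reads of other components do not involve $\theta_i$.

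Over $r$ reads, at most $\sum_{k<r}n^2(n^2+1)^k\le(n^2+1)^r$ values of $\theta_i$ lead to a collision. A union bound over $i$ gives failure probability $\mathcal O(1/n)$. ∎

From now on we work on this event. We choose $\xi$ after $n$, so errors that vanish with $\xi$ can be made as small as needed. We denote them by $o_\xi(1)$.

The next lemma shows that links and gates reveal no unknown tags. For $y\in E$, with coordinates $y_v$ and $y_A$, define
$$\operatorname{def}_l(y)=y_v-\sigma_l\sum_Ay_A .$$
This linear form vanishes on every $\phi_{l,A}$.

**Lemma 4.** *Let $l\le L$, $R=R_{t,l}$, and let $\mathcal A$ be a family of tags. Suppose that $y_A\le2\xi$ for $A\notin\mathcal A$ and that $\operatorname{def}_l(y)\le\frac34cR$. If $\xi$ is small enough, then $\nabla\Gamma_{t,l}(y)\in\operatorname{span}\{\phi_{l,A}:A\in\mathcal A\}$.*

*Proof.* Write $\Pi_l(y-cRv)=\sum_Aq_A\phi_{l,A}$. The optimality conditions are
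$$q_A=[y_A+\tau]_+,\qquad \tau=\sigma_l\Big(y_v-cR-\sigma_l\sum_Aq_A\Big).$$
Suppose $\tau\ge-2\xi$. Then $\sum_Aq_A\ge\sum_Ay_A-2\xi4^n$, and hence
$$\tau\le\sigma_l\big(-cR/4+2\xi4^n\sigma_l\big)<-2\xi$$
for small $\xi$. This is a contradiction. So $\tau<-2\xi$, and $q_A=0$ for $A\notin\mathcal A$. ∎

For each node we now track families of tags $\mathcal A_t$, initially empty, and subspaces $\mathcal K_i$, initially zero. A read of component $i$ updates them as follows.

- For each $t$ with $p_t>0$ and $\chi_t^{\theta_i}=e_A$, add $A$ to $\mathcal A_t$.
- If $w_i>0$, add to $\mathcal K_i$ the generator
$$\tilde\gamma u_i+\alpha\gamma\lambda\sum_tp_t\,(u_{i,t}+v_t/\Lambda),\tag{8}$$
where $0<\gamma\le\tilde\gamma$ are the clipping factors of $z$ and $\tilde z$.

Clearly $|\mathcal A_t|\le rn$ and $\dim\mathcal K_i\le r$.

The *known subspace* of register $(t,l)$ is $\operatorname{span}\{\phi_{l,A}:A\in\mathcal A_t\}$. The known subspace of the work block is spanned by all the $\mathcal K_i$ and, for each $t$, the $t$-th copies of $\phi_{0,A}$ with $A\in\mathcal A_t$.

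**Lemma 5.** *Throughout the run:*

*(a) Every special response lies in the updated known subspace. At each query and at the output, $m_t$ is supported on $\mathcal A_t$, and the gradient of link $(t,l)$ lies in $\operatorname{span}\{\phi_{l,A}:A\in\mathcal A_t\}$.*

*(b) In a node of level $j$, if $(i,q)\in A\in\mathcal A_t$, then component $i$ has been read at least $j+q$ times.*

*Proof.* We induct over the queries. By Lemma 3(a) and the induction hypothesis, the special part of each clipped block is within $\xi$ of its known subspace. The shift in the definition of $m_t$ then gives $m_{t,A}=0$ for $A\notin\mathcal A_t$. Hence the derivatives of the switches and weights contribute only known vectors. The derivative of $\chi_t^{\theta_i}$ is zero by Lemma 3(b).

*Links.* For $0\le l<L$ we have $\operatorname{def}_{l+1}(y_{t,l+1})=o_\xi(1)$ and $\|y_{t,l+1}\|\le40R_{t,l}$. Therefore
$$|\operatorname{def}_l(D_ly_{t,l+1})|\le\Big(\frac1{1-\kappa}-(1-\kappa)\Big)40R_{t,l}+o_\xi(1)\le\frac{cR_{t,l}}4+o_\xi(1).\tag{9}$$
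The final bound also holds for $l=L$, where the left side is at most $20n^{-2}\sqrt{rn}+o_\xi(1)$. For $l\ge1$ we have $\operatorname{def}_l(y_{t,l})=o_\xi(1)$, so Lemma 4 applies to each link. Since $D_l\phi_{l,A}=\phi_{l+1,A}$, the link contributes known vectors to both of its blocks. This argument and the support of $m_t$ use only Lemma 3(a), so they also apply at the output.

*Gates.* Suppose $p_t>0$. By the form of (8), $\operatorname{def}_0(y_{t,0})=\nu_t+o_\xi(1)$. If $\chi_t^{\theta_i}=0$, then (5) gives $\nu_t\le c\lambda/4+n^{-4}$. If $\chi_t^{\theta_i}=e_A$, then the added term lowers $\operatorname{def}_0$ by $n$, while $\nu_t\le20\sqrt n$. In both cases, (9) shows that Lemma 4 applies with the updated $\mathcal A_t$.

The only remaining contribution to the special response is $-w_i$ times (8). This proves (a).

For (b), a read of $i$ with $w_i>0$ is preceded by at least $j$ reads of $i$. This is trivial at the root, and elsewhere it follows from (b) for the parent's tags.

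Now let $(i,q)$ belong to a new tag, so that $s_{(i,q)}\ge\eta$. If $(i,q)$ belongs to a tag in $\mathcal A_{t-1}$, the induction hypothesis applies. Otherwise the first summand of $s_{(i,q)}$ is at least $\eta$.

- For $q=1$, this forces $\mathcal K_i\ne0$.
- For $q=2$, it forces $\mathcal K_i$ to have at least two generators. Indeed, every multiple of a single generator (8) satisfies $\zeta_i\le\lambda|z_i|$.

So $i$ has had at least $q$ reads with $w_i>0$, and at least $j+q$ reads in all. ∎

### C.4 Completed tags are large

**Lemma 6.** *In a node of level $r$, the family $\mathcal A_T$ is empty. In any other node, each $A\in\mathcal A_T$ has $B(A)\ne\emptyset$ for at least one child.*

*Proof.* Project the final subspace $\mathcal K_i$ onto $\operatorname{span}(u_{i,s})_s$. Let $\pi_{i,t}$ be the squared length of the projection of $u_{i,t}$ onto this image. Then $\sum_t\pi_{i,t}\le r$. At every query, $|z_{i,t}|\le\sqrt{\pi_{i,t}}\,\zeta_i+o_\xi(1)$. Define
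$$X_t(A)=\lambda^2\sum_{i\in A^1}\pi_{i,t}+\sum_{i\in A^2}\pi_{i,t}.$$

Consider the query that adds $A$ to $\mathcal A_t$. By (5):

- $\nu_t>c\lambda/4$;
- $\zeta_i\le\lambda|z_i|+n^{-2}$ for $i\notin A^2$;
- $\zeta_i\le n^{-4}$ for $i\notin A^1$.

Split the indices into $A^2$, $A^1\setminus A^2$ and the rest. Cauchy–Schwarz and $\|z\|\le20\lambda$ give
$$\frac{c\lambda\Lambda}4<\sum_iz_{i,t}\le40\lambda\sqrt{X_t(A)}+\frac2n .$$
Since $\lambda\Lambda\ge n^{-1/3}$, it follows that $X_t(A)\ge c_1\Lambda^2$.

If $t>1$, then $\|m_{t-1}\|^2>\frac14$ at this query. Some $A'\in\mathcal A_{t-1}$ therefore has $m_{t-1,A'}^2\ge1/(4rn)$, and (5) gives $A'\subseteq A$. Each $X_s$ is monotone under inclusion. By induction on $t$, every $A\in\mathcal A_T$ satisfies $X_s(A)\ge c_1\Lambda^2$ for all $s\le T$. Summing over $s$ yields
$$r\big(\lambda^2|A^1|+|A^2|\big)\ge c_1T\Lambda^2\ge\frac{c_1\lambda F^2}{\delta^3\log n}.\tag{10}$$

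At level $r$, Lemma 5(b) forces $A=\emptyset$, which contradicts (10).

At level $j<r$, identity (2) and the choice of $n_0$ turn (10) into
$$\lambda^2|A^1|+|A^2|\ge4\lambda^2F_{j+1}n .$$
If $|A^1|\ge2F_{j+1}n$, the child of level $j+1$ has $B(A)\ne\emptyset$. Otherwise $A^2\ne\emptyset$, so $j\le r-2$ by Lemma 5(b). Then $|A^2|\ge2\lambda^2F_{j+1}n=2F_{j+2}n$, and the child of level $j+2$ has $B(A)\ne\emptyset$. ∎

### C.5 Proof of Theorem 2

Suppose that the event of Lemma 3 holds and that the output satisfies $\|\nabla f(x)\|\le\varepsilon_0\delta$. We derive a contradiction.

A block occurs in at most two links, and in the remaining terms of at most three nodes. By Lemma 2 and the choice of $\alpha$, every block has $\|x_b\|\le3R_b$. So all clipping maps are locally the identity.

Fix a node and a stage $t$, and drop $t$ from $y_{t,l}$ and $R_{t,l}$. Let $g_l\in\mathcal C_l$ be $\nabla\Gamma_{t,l}$ at its argument in (7), averaged over $i$ when $l=0$. Approximate stationarity gives
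$$\begin{aligned}y_0/R_0&\approx\alpha p_t(g_0+\bar wv),& y_1/R_1&\approx\alpha p_tD_0g_0+g_1,\\ y_l/R_l&\approx D_{l-1}g_{l-1}+g_l\quad(2\le l\le L),\qquad& y_{L+1}/R_{L+1}&\approx D_Lg_L .\end{aligned}\tag{11}$$
The error has norm at most $0.01$ in the last relation and at most $\varepsilon_0$ in the others. Every vector on the right has non-negative coordinates, and $R_{l+1}\le2R_l$.

**Step 1: if $\|g_L\|\ge0.49$, then $\|m_t\|\ge0.97$.** By (11),
$$\big\langle y_L+D_Ly_{L+1},\ g_L/\|g_L\|\big\rangle\ge(0.49-\varepsilon_0-0.02)R_L\ge2cR_L .$$
So $\|g_L\|=1$ by (6). By Lemma 5(a), the $v$-coordinate of $g_L$ is at most $n^{-2}\sqrt{rn}$. Hence $\|D_Lg_L\|\ge0.99$, and the last relation in (11) gives $\|m_t\|\ge0.97$.

If $d_t<1$, then $\|m_t\|>\frac12$, and (11) gives $\|g_L\|\ge0.49$. Consequently, every stage has either $d_t=1$, or $d_t=0$ and $\|m_t\|\ge0.97$.

**Step 2: if $\bar w\ge\frac13$, then $\|m_T\|\ge0.97$.** Otherwise, let $t$ be the first stage with $d_t=1$. Then $p_t=1$.

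Test the argument of the gate against any unit vector $\phi_{0,A}/\|\phi_{0,A}\|$, whose $v$-coordinate is at least $0.99$. For each $i$, the inner product is at least $(0.33\alpha-3\varepsilon_0)\lambda\ge2c\lambda$. By (6), all $n$ gate gradients are unit vectors. They differ from one another by at most $2n^{-2}/(c\lambda)$, so $\|g_0\|\ge0.99$.

Next, test the argument of link $1$ against $D_0g_0/\|D_0g_0\|\in\mathcal C_1$. The inner product is at least $(0.98\alpha-3\varepsilon_0)R_1\ge2cR_1$, so $\|g_1\|=1$.

For $l=2,\dots,L$, test link $l$ against the normalized vector $D_{l-1}g_{l-1}$. Inductively, the inner product is at least $(1-\kappa-\varepsilon_0-0.02)R_l$, so $\|g_l\|=1$. Step 1 now gives $d_t=0$, a contradiction.

**Step 3: descending the tree.** The root has $\bar w=1$. Consider a node of level less than $r$ with $\bar w\ge\frac13$. By Step 2 and Lemma 5(a), its last memory has squared norm at least $0.94$ and is supported on $\mathcal A_T$. By Lemma 6, one of its children has $\bar w\ge0.47$.

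We therefore reach a node of level $r$ with $\bar w\ge\frac13$. There, Step 2 gives $m_T\ne0$, whereas Lemmas 5(a) and 6 give $m_T=0$. This is the required contradiction.

Thus, with probability at least $\frac12$,
$$\|\nabla f(x^a)\|^2>\varepsilon_0^2\delta^2=\varepsilon_0^2n_0^{-\beta_r}.$$
By averaging, this holds for some fixed thresholds and rotations. By Lemma 2, multiplying all components by a small constant enforces the given $\ell$, $G$ and $\Delta$. ∎

### C.6 Proof of Corollary 2

Run HSGD on $\mathbb R^d$ for $s=\lfloor\sqrt n\rfloor$ iterations, with batch size $s$ and step size $1/\ell$. This is a read-$1$ algorithm. Smoothness gives
$$f(x^{k+1})\le f(x^k)-\frac1{2\ell}\|\nabla f(x^k)\|^2+\frac1{2\ell}\|g^k-\nabla f(x^k)\|^2 .$$
If the variance bound held with a constant $K$, a uniformly chosen iterate would satisfy
$$\mathbb E\|\nabla f(x^a)\|^2\le\frac{2\ell\Delta+KG^2}{s}=\mathcal O(n^{-1/2}).$$
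For large $n$, this contradicts Theorem 2 with $r=1$. ∎
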